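# The Minimax Regret of CVaR-sensitive Online Portfolio Selection with Independent Sectors under Market-Wide Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic regret bound of Liang et al. [2021] for CVaR-sensitive online portfolio selection grows with the variation of the optimal portfolio's value at risk. A market-wide drift can make that bound vacuous without moving the optimal portfolio at all. We determine the true cost of such a drift. In our model, the bounded returns of $M$ assets consist of a linear news effect, an arbitrary unknown drift shared by all assets, and i.i.d. residuals that are independent across $N\ge2$ known sectors. For tail levels $\alpha\le1/2$ and horizons $T$ above a large fixed power of $M/\alpha$, we prove that the minimax expected regret is

$$\Theta\left(\frac{T\ln(1/\alpha)}{\sqrt{N\ln T}+\ln N\,\ln T}\right),$$

with universal constants. The upper bound needs no variation budget, although our method is not claimed to be computationally efficient. The lower bound holds even when the optimal portfolio is constant and the news effect is known. Without independence between sectors, the minimax regret is linear.

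## 1 Introduction

Conditional value at risk (CVaR) is the average loss over the worst $\alpha$ fraction of outcomes. In CVaR-sensitive online portfolio selection (CS-OLPS), an investor sees one return vector per round and competes with the portfolio of least CVaR in each round. For their news-driven method CAND, Liang et al. [2021] state the regret bound

$$O\big(\alpha^{-1}\sqrt{T(1+P_T+Q_T)}\big),\tag{1}$$

less a gain from the news. Here $P_T$ is the path length of the optimal portfolio and $Q_T$ is the path length of its value at risk. They conclude that the optimal portfolio can be tracked when $P_T$ is sub-linear.

The two path lengths can be very different. Suppose that in each round some event shifts the expected returns of all assets by the same amount. Every portfolio's CVaR moves equally, so the optimal portfolio stays where it is. Then $P_T=0$, whereas $Q_T$ can be of order $T$. Such a drift looks harmless, but it can be mistaken for risk. If all assets occasionally fall together, the falls may be shifts of the mean, which do not affect the choice of portfolio. They may also be tail events, which do.

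This example raises three challenges. **(CH1)** *The drift is never observed on its own.* Averaging $N$ independent sectors estimates it with a typical error of order $N^{-1/2}$, which does not decrease over time. **(CH2)** *The residual laws are unknown and may be irregular.* Their characteristic functions may have zeros, so the usual deconvolution formulas do not apply. **(CH3)** *Hard estimation need not mean hard decisions.* A lower bound needs two nearly indistinguishable markets in which no portfolio, however diversified, is good for both.

We address these challenges for bounded returns with a linear news effect, a common drift, and i.i.d. residuals in $N$ known independent sectors. Throughout, $\alpha\le 1/2$ and

$$\ell=\ln(1/\alpha),\qquad \Omega=\sqrt{N\ln T}+\ln N\ln T.$$

Our contributions are as follows.

1. For $N\ge2$ and $T\ge(M/\alpha)^{C_0}$, where $C_0$ is a large universal constant, we give a method with expected regret $O(\ell T/\Omega)$, whatever $P_T$ and $Q_T$ are.
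2. For $N\ge2$ and $T\ge1/\alpha$, we prove a matching lower bound on markets with $P_T=0$.
3. We show that $N=1$ forces linear regret with $P_T=0$. Thus $Q_T$ cannot simply be deleted from (1).

The proofs also give the minimax Wasserstein rate $1/\Omega$ for deconvolution from $N$ repeated measurements with bounded signal and errors, when $T$ exceeds a fixed power of $N$.

## 2 Related Work

Online CVaR methods are commonly built on the variational formula of Rockafellar and Uryasev [2000]. Uziel and El-Yaniv [2018] and Cardoso and Xu [2019] treat stationary data. Guarantees for non-stationary data are stated in terms of a variation budget. Liang et al. [2021] use $P_T+Q_T$, building on Zhang et al. [2018]. Pun et al. [2023] and Wang et al. [2024; 2025] use the variation of the distributions or of the costs. An arbitrary common drift can make each of these budgets linear in $T$. Chen et al. [2026] allow adversarial data, but control the empirical CVaR of the pooled losses, which is a different objective.

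Our market resembles the single-index model [Sharpe, 1963] with unit betas, where the index level is an unknown parameter in each round. That a common term can be separated from independent errors is the idea of Kotlarski [1967]. Li and Vuong [1998] and Comte and Kappus [2015] obtain rates when the characteristic functions have no zeros. Neumann [2007] proves consistency of a minimum-distance fit of characteristic functions, and our estimator is of this type.

The closest quantitative results are those of Gassiat et al. [2022] and Capitao-Miniconi et al. [2023; 2024], who allow zeros and extrapolate analytically from a neighborhood of the origin. For two measurements of a bounded signal, they reach the resolution $\ln\ln T/\ln T$. This is optimal for their density estimation problem, in which the errors may be unbounded. For bounded errors we remove the iterated logarithm and find the sharp dependence on the number of measurements. A term of the form $1/\sqrt{N\ln T}$ is known for binomial mixtures [Vinayak et al., 2019]. We know of no earlier occurrence of the term $\ln N\ln T$.

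We also use three classical tools: moment matching [Lepski et al., 1999], the logarithmic integral [Koosis, 1988], and smooth cutoffs built by convolving uniform densities [Hörmander, 1983, Section 1.3].

## 3 Methodology

This section defines the problem and presents our method, CVaR-Aware Residual Deconvolution (CARD), and its three modules.

### 3.1 Problem Settings and Preliminaries

There are $M\ge2$ assets and $T$ rounds. Portfolios lie in the simplex $\mathcal W\subset\mathbb R^M$. The loss vector $\mathbf x_t$ is the negative of the return vector. The letters $c,C$ denote positive universal constants, and $\hat\mu$ is the characteristic function of a law $\mu$.

**Definition 3.1** (CVaR). For $\alpha\in(0,1/2]$ and an integrable loss $X$,

$$\rho(X)=\min_z\big\{z+\alpha^{-1}\mathbb E[X-z]_+\big\}.\tag{2}$$

The minimum is attained at any $z$ with $\Pr(X>z)\le\alpha\le\Pr(X\ge z)$. The functional $\rho$ is monotone, translation equivariant, positively homogeneous and subadditive. In particular,

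$$|\rho(X+Y)-\rho(X)|\le\rho(|Y|).\tag{3}$$

**Definition 3.2** (Common-drift market). Fix a known partition of the assets into $N$ nonempty sectors. Let $\mathcal P$ be the set of centered laws on $[-\frac14,\frac14]^M$ under which the sectors are independent. Dependence within a sector is unrestricted. A common-drift market has losses

$$\mathbf x_t=\Theta\mathbf n_t+m_t\mathbf 1+\boldsymbol\xi_t.$$

The residuals $\boldsymbol\xi_t$ are i.i.d. with an unknown law $\mu\in\mathcal P$. The unknown matrix $\Theta$ has rows with $\|\boldsymbol\theta_i\|_2\le\frac14$. The news features $\mathbf n_t\in\mathbb R^d$ and the unobserved drifts $m_t$ are arbitrary deterministic sequences with $\|\mathbf n_t\|_2\le1$ and $|m_t|\le\frac14$.

In round $t$, a method sees $\mathbf n_t$, chooses $\mathbf w_t$, possibly at random, and then sees $\mathbf x_t$.

**Definition 3.3** (Regret). For fixed $\mathbf w$, let $\mathrm{CVaR}_t(\mathbf w)=\rho(\mathbf w^\top\mathbf x_t)$. As in Liang et al. [2021],

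$$R_T=\sum_{t=1}^T\Big(\mathrm{CVaR}_t(\mathbf w_t)-\min_{\mathbf w\in\mathcal W}\mathrm{CVaR}_t(\mathbf w)\Big).$$

Let $\mathbf w_t^*$ be a minimizer and $z_t^*$ a corresponding minimizer in (2). Put $P_T=\sum_{t\ge2}\|\mathbf w_t^*-\mathbf w_{t-1}^*\|_2$ and $Q_T=\sum_{t\ge2}|z_t^*-z_{t-1}^*|$. In case of ties, bounds on $P_T$ and $Q_T$ refer to some choice of minimizers.

We write $\rho_\mu(\mathbf w)=\rho(\mathbf w^\top\boldsymbol\xi)$ for $\boldsymbol\xi\sim\mu$. We also fix the integers

$$q=\lfloor\ell/5\rfloor,\qquad p=2q+3,$$

which satisfy $2\ell/5\le p\le5\ell$.

### 3.2 Overview of CARD

The news module forecasts each asset's expected loss relative to asset 1. The deconvolution module fits a drift law and a residual law to the forecast errors. The risk module minimizes the fitted CVaR. No individual $m_t$ is ever estimated.

**Algorithm 1: CARD.** Set $T_0=\lceil\sqrt T\rceil$ and $U=\Omega/4000$.

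1. *News module.* For each asset $i$, run projected online gradient descent on the losses $\boldsymbol\theta\mapsto(\boldsymbol\theta^\top\mathbf n_t-x_{t,i}+x_{t,1})^2$ over the Euclidean ball of radius $\frac12$. Start at $0$ and use steps $t^{-1/2}$. Let $\hat a_{t,i}$ be the inner product of the round-$t$ iterate with $\mathbf n_t$.
2. *Deconvolution module.* Play any portfolio for $t\le T_0$. Put $\mathbf y_t=\mathbf x_t-\hat{\mathbf a}_t$ and $\bar y=T_0^{-1}\sum_{t\le T_0}y_{t,1}$. Choose a centered law $\nu'$ on $[-1,1]$ and a law $\mu'\in\mathcal P$ that minimize, to within $1/T_0$,
$$D(\nu',\mu')=\sup_{\|\mathbf u\|_1\le2U}\Big|\frac1{T_0}\sum_{t\le T_0}e^{\mathrm i\mathbf u^\top(\mathbf y_t-\bar y\mathbf 1)}-\hat\nu'(\mathbf 1^\top\mathbf u)\,\hat\mu'(\mathbf u)\Big|.$$
3. *Risk module.* For $t>T_0$, play a minimizer of $\mathbf w^\top\hat{\mathbf a}_t+\rho_{\mu'}(\mathbf w)$ over $\mathcal W$.

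The choice in step 2 can be made measurably, from a countable weakly dense family.

### 3.3 News Module

Let $a_{t,i}=(\boldsymbol\theta_i-\boldsymbol\theta_1)^\top\mathbf n_t$, $\mathbf e_t=\mathbf a_t-\hat{\mathbf a}_t$ and $\tilde m_t=m_t+\boldsymbol\theta_1^\top\mathbf n_t$. Then $|\tilde m_t|\le\frac12$, $e_{t,1}=0$, and

$$\mathbf y_t=\tilde m_t\mathbf 1+\boldsymbol\xi_t+\mathbf e_t,\qquad \mathrm{CVaR}_t(\mathbf w)=\tilde m_t+\mathbf w^\top\mathbf a_t+\rho_\mu(\mathbf w).\tag{4}$$

**Lemma 3.1.** *For every $n\le T$, $\ \mathbb E\sum_{t\le n}\|\mathbf e_t\|_\infty\le C\sqrt M\,n^{3/4}$.*

*Proof.* For convex losses with universally bounded gradients and domain diameter, these steps give static regret at most $C\sqrt n$ [Zinkevich, 2003]. The target $x_{t,i}-x_{t,1}$ is $a_{t,i}$ plus centered noise that is independent of the past. Hence the expected regret against $\boldsymbol\theta_i-\boldsymbol\theta_1$ equals $\sum_{t\le n}\mathbb Ee_{t,i}^2$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

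### 3.4 Deconvolution Module

Call $\phi$ *admissible* if it is the characteristic function of a centered random variable $X$ in $[-1,1]$. Then

$$|\phi(u)-1|\le\frac{u^2}2,\qquad |\phi(u)|\ge e^{-u^2}\ \text{ for }|u|\le1,\qquad \int_0^\infty\frac{-\ln|\phi(u)|}{u^2}\,du\le\frac\pi2.\tag{5}$$

The first bound is Taylor's theorem, and it implies the second. For the third, $F(z)=\mathbb Ee^{\mathrm iz(X+1)}$ is entire and bounded by 1 in the upper half-plane. Jensen's inequality gives $F(\mathrm iy)\ge e^{-y}$ for $y>0$. The Poisson inequality for bounded holomorphic functions therefore gives

$$-y\le\ln F(\mathrm iy)\le\frac1\pi\int_{\mathbb R}\frac{y\ln|\phi(u)|}{u^2+y^2}\,du.$$

Divide by $y$, let $y\downarrow0$, and use that $|\phi|$ is even.

The next lemma is the source of the factor $\ln N$. A frequency can be divided among the sectors at about $\ln N$ different scales, and by (5) the characteristic functions cannot be small at all of them.

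**Lemma 3.2** (Frequency splitting). *Let $N\ge2$, $b=\lfloor\log_2N\rfloor$ and $\lambda=\frac34\,2^{\lceil b/2\rceil}$. Let $\phi_1,\dots,\phi_N$ be admissible. Every real $u$ can be written as $\sum_ju_j$ with*

$$\sum_j|u_j|=|u|,\qquad \max_j|u_j|\le|u|/\lambda,\qquad \prod_j|\phi_j(u_j)|\ge e^{-9|u|/b}.$$

*Proof.* By symmetry assume $u>0$, and put $\gamma=-N^{-1}\sum_j\ln|\phi_j|$. For $n=2^a$ with $\lceil b/2\rceil\le a\le b$, let $I_n=[\frac{2u}{3n},\frac{4u}{3n}]$. There are at least $b/2$ such intervals, and their interiors are disjoint. By (5), one of them satisfies $\int_{I_n}\gamma(v)v^{-2}dv\le\pi/b$.

Draw $V$ uniformly from this interval. Independently, draw a uniformly random ordered list of $n$ distinct indices. Give the first half the frequency $V$ and the second half the frequency $2u/n-V$, which is also uniform on $I_n$. Give all other indices the frequency $0$. The frequencies lie in $[0,u/\lambda]$ and sum to $u$. Moreover,

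$$\mathbb E\sum_j-\ln|\phi_j(u_j)|=\frac{3n^2}{2u}\int_{I_n}\gamma(v)\,dv\le\frac{8u}3\int_{I_n}\frac{\gamma(v)}{v^2}\,dv\le\frac{9u}b.$$

Some realization is at most the mean. ∎

**Lemma 3.3** (Stability). *Let $N\ge2$, $U\ge1$ and $\varepsilon>0$. Let $\phi_0,\dots,\phi_N$ and $\psi_0,\dots,\psi_N$ be admissible, and suppose that*

$$\Big|\prod_{j=0}^N\phi_j(u_j)-\prod_{j=0}^N\psi_j(u_j)\Big|\le\varepsilon\quad\text{whenever}\quad\sum_ju_j=0,\ \ \sum_j|u_j|\le2U.$$

*Then $\delta(r)=\max_j\sup_{|u|\le r}|\phi_j(u)-\psi_j(u)|$ satisfies*

$$\delta(U)\le7\sqrt\varepsilon\,(NU)^6\exp\big(60\min\{U^2/N,\ U/\ln N\}\big).$$

*Proof.* We may assume $\varepsilon\le1$. Fix an index $i$ and $|u|\le U$. Split $-u$ into frequencies $(u_j)_{j\ne i}$ of one sign. Since characteristic functions have modulus at most 1, telescoping gives

$$|\phi_i(u)-\psi_i(u)|\prod_{j\ne i}|\phi_j(u_j)|\le\varepsilon+\sum_{j\ne i}|\phi_j(u_j)-\psi_j(u_j)|.\tag{6}$$

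We apply (6) with three splittings.

*Two equal parts.* For $r\le1$, (5) gives $\delta(r)\le e^{r^2/2}(\varepsilon+2\delta(r/2))$ and also $\delta(r)\le r^2$. Iterating $J$ times yields $\delta(1)\le e^{2/3}(2^J\varepsilon+2^{-J})$. Choosing $\varepsilon^{-1/2}\le2^J<2\varepsilon^{-1/2}$ gives $\delta(1)\le6\sqrt\varepsilon$.

*$N$ equal parts.* If $U\le N$, then

$$\delta(U)\le e^{U^2/N}\big(\varepsilon+N\delta(1)\big)\le7N\sqrt\varepsilon\,e^{U^2/N}.\tag{7}$$

*The splitting of Lemma 3.2.* Put $\bar\delta=\max\{\delta,\varepsilon\}$. For $r\le U$ we get

$$\bar\delta(r)\le(N+1)e^{9r/b}\,\bar\delta(r/\lambda).$$

Here $(3/2)^{\lceil b/2\rceil}\le\lambda\le N$, so $N+1\le8^{\lceil b/2\rceil}\le\lambda^6$. Iterating $\lceil\log_\lambda U\rceil$ times and using $b\ge\frac12\log_2N$ gives

$$\delta(U)\le(\lambda U)^6e^{27U/b}\,\bar\delta(1)\le6\sqrt\varepsilon\,(NU)^6e^{38U/\ln N}.\tag{8}$$

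If $U\le N$, take the better of (7) and (8). If $U>N$, then $38U/\ln N\le60U^2/N$, so (8) suffices. ∎

### 3.5 Risk Module

We now show that low frequencies determine CVaR at a cost that is only logarithmic in $1/\alpha$. For an integer $j\ge2$, let

$$G_j(x)=\Big(\frac{\sin(x/j)}{x/j}\Big)^{2j}.$$

Its Fourier transform is supported in $[-2,2]$. Also $G_j\ge5/6$ on $[-1,1]$, $G_j(x)\le\min\{1,(j/|x|)^{2j}\}$, and $\int G_j\le\pi j$.

If $Z$ has a density bounded by $G_2$, then $\mathbb E|Z|\le8$. If $Z$ has a density bounded by $G_p$, then taking $z=4p$ in (2) gives

$$\rho(|Z|)\le4p+\frac2\alpha\int_{4p}^\infty x\Big(\frac px\Big)^{2p}dx=4p+\frac{p^2\,4^{2-2p}}{(p-1)\alpha}\le6p,\tag{9}$$

because $2p-2\ge4\ell/5$ implies $4^{2-2p}\le\alpha$.

**Lemma 3.4.** *If $X,X'$ have admissible characteristic functions that differ by at most $\delta$ on $[-U,U]$, then $|\rho(X)-\rho(X')|\le24p/U+\sqrt\delta/\alpha$.*

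*Proof.* Let $Z$ be independent of $X,X'$, with density $G_p/\int G_p\le G_p$, and put $Y=2Z/U$. By (3) and (9), adding $Y$ changes each CVaR by at most $12p/U$.

The characteristic function of $Y$ vanishes outside $[-U,U]$, and $X+Y$ and $X'+Y$ have the same mean. Use (5) and the identity

$$[x]_+=\frac x2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos ux}{u^2}\,du.$$

For every $z$ they give

$$\big|\mathbb E[X+Y-z]_+-\mathbb E[X'+Y-z]_+\big|\le\frac1{2\pi}\int_{\mathbb R}\frac{\min\{u^2,\delta\}}{u^2}\,du\le\sqrt\delta.$$

Now apply (2). ∎

## 4 Theoretical Analysis

**Theorem 4.1.** *There are universal constants $c,C,C_0>0$ such that the following hold for every $\alpha\in(0,1/2]$, every $d\ge1$, and every partition of $M$ assets into $N\ge2$ sectors.*

*(a) If $T\ge(M/\alpha)^{C_0}$, then in every common-drift market CARD satisfies*

$$\mathbb ER_T\le C\,\frac{T\ln(1/\alpha)}{\sqrt{N\ln T}+\ln N\ln T}.$$

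*(b) If $T\ge1/\alpha$ and $Q>0$, then for every method, even one that is told $\Theta$, there is a common-drift market with $P_T=0$, $Q_T\le Q$ and*

$$\mathbb ER_T\ge c\,\ln(1/\alpha)\,\min\Big\{Q,\ \frac{T}{\sqrt{N\ln T}+\ln N\ln T}\Big\}.$$

Taking $Q=T/\Omega$ shows that (a) is optimal up to a universal constant. Three consequences follow.

First, for fixed $M$ and $\alpha$ the minimax regret has order $T/\ln T$. It is sub-linear even when $P_T$ and $Q_T$ are linear. However, no method achieves $T^{1-\epsilon}$ for any $\epsilon>0$, even against a constant optimal portfolio.

Second, more sectors make the problem easier. Over very long horizons the gain is only a factor $\ln N$. The square-root term takes over when $N/\ln^2N$ exceeds $\ln T$.

Third, the tail level enters the rate only through $\ln(1/\alpha)$, and the news dimension does not enter at all.

*Proof of Theorem 4.1(a).* For large $C_0$ we have $1\le U\le M\ln T$. Considering the larger of the two terms of $\Omega$ shows that

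$$\min\{U^2/N,\ U/\ln N\}\le(\ln T)/2000.\tag{10}$$

*Step 1: the true laws fit the data.* Let $\bar m$ and $\bar\xi$ be the averages of $\tilde m_t$ and $\xi_{t,1}$ over $t\le T_0$. Let $\nu$ be the empirical law of $\tilde m_t-\bar m$ over these rounds. It is centered and supported in $[-1,1]$. By (4),

$$\mathbf y_t-\bar y\mathbf 1=(\tilde m_t-\bar m)\mathbf 1+\boldsymbol\xi_t+(\mathbf e_t-\bar\xi\mathbf 1).$$

Dropping the last bracket changes the empirical average in $D$ by at most $2U(|\bar\xi|+T_0^{-1}\sum_{t\le T_0}\|\mathbf e_t\|_\infty)$. What remains is an average of independent variables of modulus 1, with mean $\hat\nu(\mathbf 1^\top\mathbf u)\hat\mu(\mathbf u)$.

This average and its mean are 2-Lipschitz in $\mathbf u$ for the $\ell_1$ norm. The ball of radius $2U$ has a $1/T_0$-net of size at most $(1+4UT_0)^M$. By Hoeffding's inequality and a union bound, the expected uniform deviation is at most $C\sqrt{M\ln(1+4UT_0)/T_0}$.

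Put $\varepsilon=2D(\nu,\mu)+1/T_0$. With Lemma 3.1 and $\mathbb E|\bar\xi|\le T_0^{-1/2}$, we obtain

$$\mathbb E\varepsilon\le CU\sqrt M\,T^{-1/8}.\tag{11}$$

By the choice of $(\nu',\mu')$, the functions $\hat\nu(\mathbf 1^\top\mathbf u)\hat\mu(\mathbf u)$ and $\hat\nu'(\mathbf 1^\top\mathbf u)\hat\mu'(\mathbf u)$ differ by at most $\varepsilon$ on $\|\mathbf u\|_1\le2U$.

*Step 2: every portfolio's risk is recovered.* Write $\mathbf w=\sum_{j=1}^N\omega_j\mathbf v_j$, where $\mathbf v_j$ is a portfolio supported on sector $j$ and $\omega_j\in[0,1]$. Let $\phi_j$ and $\psi_j$ be the characteristic functions of $\mathbf v_j^\top\boldsymbol\xi$ under $\mu$ and $\mu'$. Let $\phi_0(u)=\hat\nu(-u)$ and $\psi_0(u)=\hat\nu'(-u)$.

Taking $\mathbf u=\sum_{j\ge1}u_j\mathbf v_j$ in Step 1 verifies the hypothesis of Lemma 3.3. By (10),

$$\delta(U)\le\delta_*:=7\sqrt\varepsilon\,(NU)^6T^{1/32}.\tag{12}$$

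The two characteristic functions of $\mathbf w^\top\boldsymbol\xi$ are $\prod_{j\ge1}\phi_j(\omega_ju)$ and $\prod_{j\ge1}\psi_j(\omega_ju)$. They differ by at most $N\delta_*$ on $[-U,U]$, and $\delta_*$ does not depend on $\mathbf w$. Lemma 3.4, (11) and Jensen's inequality give

$$\mathbb E\sup_{\mathbf w}|\rho_\mu(\mathbf w)-\rho_{\mu'}(\mathbf w)|\le24p/U+C\alpha^{-1}(MU)^4T^{-1/64}.$$

*Step 3: regret.* Each of the first $T_0$ rounds costs at most 2. By (4), each later round costs at most $2\|\mathbf e_t\|_\infty+2\sup_{\mathbf w}|\rho_\mu(\mathbf w)-\rho_{\mu'}(\mathbf w)|$. With Lemma 3.1,

$$\mathbb ER_T\le48pT/U+C\alpha^{-1}(MU)^4T^{63/64}.$$

For large $C_0$ we have $\alpha^{-1}M^4U^5\le T^{9/C_0}\ln^5T\le CT^{1/64}$. The second term is therefore at most $CT/U$. ∎

## 5 Lower-Bound Constructions

This section answers three questions. **Q1:** Can any method beat CARD's rate (Result 1)? **Q2:** Is independence between sectors needed (Result 2)? **Q3:** What do the proofs imply for deconvolution itself (Result 3)?

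### 5.1 Construction Settings

Let $N\ge2$ and $T\ge1/\alpha$. Put $k=\lceil\log_2T\rceil+4$ and $A=2000$. Then $k\ge5$, $k$ has order $\ln T$, $k\le C\Omega$, and $p\le\min\{k,2T\}$.

We first build two laws that share many moments, although their CVaRs differ by a fixed fraction of their size.

**Lemma 5.1.** *There are random variables $X_+,X_-$ in $[-Ak,Ak]$ with equal moments of orders $1,\dots,k$ such that*

$$\rho(X_+)-\rho(X_-)\ge(p-1)/512,\qquad\rho(|X_\pm|)\le p+1.$$

*Proof.* Take the *near* nodes $p,0,-1,\dots,-(p-1)$ and the *far* nodes $Aj$ for integers $j$ with $q<|j|\le k$. There are $2k+4$ nodes. For a node $y$, put

$$\Pi(y)=\prod_{y'\ne y}(y-y'),\qquad h(y)=\Pi(p)/\Pi(y).$$

The signed measure $h$ is a multiple of a divided difference. It therefore annihilates all polynomials of degree at most $2k+2$. Also $h(p)=1$.

For $0\le i<p$,

$$|\Pi(p)|=\frac{(2p-1)!}{(p-1)!}\prod_{j=q+1}^k(A^2j^2-p^2),\qquad|\Pi(-i)|=(p+i)\,i!\,(p-1-i)!\prod_{j=q+1}^k(A^2j^2-i^2).$$

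Hence $|h(-i)|\le\binom{2p-1}p\binom{p-1}i$, and these weights sum to at most $8^p/4$.

A far node $Aj$ is at distance at least $A|j|/2$ from every near node. Moreover,

$$\prod_{|i|\le k,\ i\ne j}|j-i|=(k+j)!\,(k-j)!\ge(k!)^2,\qquad\prod_{|i|\le q}|j-i|\le|j|^{2q+1}.$$

It follows that

$$|\Pi(Aj)|\ge(A|j|/2)^{p+1}A^{2(k-q)-1}(k!)^2|j|^{-2q-1}.$$

We also have $|\Pi(p)|\le(2p)^pA^{2(k-q)}(k!/q!)^2$ and $p^p\le e^pp!\le6(3e)^p(q!)^2$. Therefore

$$|h(Aj)|\le\frac{2(4p/A)^p}{(q!)^2|j|^3}\le\frac{12(12e/A)^p}{|j|^3},\qquad\sum_{y\text{ far}}|y\,h(y)|\le40A(12e/A)^3\le1.\tag{13}$$

Thus $\|h\|:=\sum_y|h(y)|\le8^p$.

Put $\beta=\alpha/512$. Since $64^q\le1/\alpha$, we have $\beta\|h\|\le1$. The positive and negative parts $h^\pm$ each have mass $\|h\|/2$. Let the law of $X_\pm$ be $\beta h^\pm$ plus an atom of mass $1-\beta\|h\|/2$ at zero. The moments of $X_+$ and $X_-$ agree as required.

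We have $\Pr(X_\pm>0)\le2\beta\le\alpha\le\frac12\le\Pr(X_\pm\ge0)$, so $z=0$ is optimal in (2) for both variables. By (13),

$$\rho(X_+)-\rho(X_-)=\frac\beta\alpha\sum_y[y]_+h(y)\ge\frac{p-1}{512}.$$

Taking $z=p$ in (2) and using (13) gives $\rho(|X_\pm|)\le p+1$. ∎

The next two lemmas provide smooth laws that hide the difference between $X_+$ and $X_-$. The first kind has small risk, so it can serve as a competing asset.

**Lemma 5.2.** *For every integer $j\ge2$ there is an even $C^k$ density $g_j\le G_j$, supported in $[-\pi k/2,\pi k/2]$, with $\|g_j^{(r)}\|_1\le\pi j\,4^r$ for $0\le r\le k$.*

*Proof.* Bernstein's inequality states that $\|F'\|_1\le\sigma\|F\|_1$ if $F$ is integrable with Fourier transform supported in $[-\sigma,\sigma]$. It applies to $F(x)=G_j(x)\cos^{2k}(x/k)$ with $\sigma=4$, and gives $\|F^{(r)}\|_1\le\pi j4^r$.

The function $F$ has zeros of order at least $2k$ at $\pm\pi k/2$. Setting it to zero beyond these points leaves a $C^k$ function. Its integral is at least 1, because $F\ge\frac56(1-1/k)\ge\frac23$ on $[-1,1]$. Normalize it. ∎

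For a function of several variables, write $\partial=\sum_i\partial/\partial x_i$ for the derivative in the direction $\mathbf 1$.

**Lemma 5.3.** *There is an even smooth density $f$ supported in $[-\frac18,\frac18]$ such that $\|\partial^rf^{\otimes n}\|_1\le(C_1\Omega)^r$ for all $n\le N$ and $0\le r\le k$. The constant $C_1$ is universal.*

*Proof.* We construct $f$ on $[-2,2]$. Rescaling only changes $C_1$.

Let $\tau=k/N$, $\Lambda=\ln(N+1)$ and $\sigma_j=1/(\Lambda(j+\tau))$ for $1\le j\le k$. Comparison with an integral gives $\sum_j\sigma_j\le1$. Fix an even smooth density $\chi_0$ supported in $[-1,1]$, and convolve it with the uniform densities on $[-\sigma_j,\sigma_j]$ for all $j\le k$. The result is a density on $[-2,2]$, so its $L^2$ norm is at least $\frac12$. Divide by this norm to obtain $\chi$, and put $f=\chi^2$.

Let $V,V_1,\dots,V_n$ be i.i.d. with the even density $|\hat\chi|^2/(2\pi)$. For $1\le r\le k$, compute $\chi^{(r)}$ by putting one derivative on $\chi_0$ and one on each of the first $r-1$ uniform factors. The derivative of the $j$th factor is a measure of total variation $1/\sigma_j$. With $B=4\|\chi_0'\|_2^2$, Plancherel's identity gives

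$$\mathbb EV^{2r}=\|\chi^{(r)}\|_2^2\le B\prod_{j=1}^{r-1}\Lambda^2(j+\tau)^2.$$

Let $v=\min\{1/(2\Lambda),\sqrt{k/N}\}$. Using $(2r)!\ge((r-1)!)^2$ and the binomial series,

$$\sum_{r=0}^k\frac{v^{2r}\mathbb EV^{2r}}{(2r)!}\le1+Bv^2\Big(\sum_{i\ge0}\frac{(v\Lambda)^i}{i!}\prod_{j=1}^i(j+\tau)\Big)^2=1+\frac{Bv^2}{(1-v\Lambda)^{2+2\tau}}\le4^\tau e^{4Bv^2}.$$

Put $\Sigma=V_1+\dots+V_n$. The odd moments of $V$ vanish, so the multinomial expansion gives

$$\frac{v^{2k}\,\mathbb E\Sigma^{2k}}{(2k)!}\le\big(4^\tau e^{4Bv^2}\big)^N\le(4e^{4B})^k.$$

Hence $(\mathbb E\Sigma^{2k})^{1/(2k)}\le Ck/v\le C\Omega$. By Plancherel's identity again,

$$\|\partial^r\chi^{\otimes n}\|_2=(\mathbb E\Sigma^{2r})^{1/2}\le(C\Omega)^r\qquad(r\le k).$$

Since $f^{\otimes n}=(\chi^{\otimes n})^2$, the Leibniz rule and the Cauchy–Schwarz inequality give $\|\partial^rf^{\otimes n}\|_1\le(2C\Omega)^r$. ∎

The last lemma turns a difference in risk into a conflict between decisions, which addresses CH3.

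**Lemma 5.4.** *Let $F_\pm:[0,1]\to\mathbb R$ be $S$-Lipschitz, with $F_+(0)=F_-(0)$ and $F_+(1)-F_-(1)=\Delta>0$. Put $\eta=\Delta^2/(25S)$. Then for some $\kappa\in[-S,S]$, no point $\omega$ is within $\eta$ of the minimum value for both functions $F_\pm(\omega)-\kappa\omega$.*

*Proof.* Let $n=\lceil4S/\Delta\rceil$. Since $\Delta\le2S$, we have $n\le6S/\Delta$. Put $\tau=2S/n$ and $\kappa_j=-S+j\tau$ for $0\le j\le n$. Suppose that every $\kappa_j$ has a common $\eta$-minimizer $\omega_j$.

Let $F_\pm^*(\kappa)=\max_\omega\{\kappa\omega-F_\pm(\omega)\}$. For both signs,

$$\tau\omega_j-\eta\le F_\pm^*(\kappa_{j+1})-F_\pm^*(\kappa_j)\le\tau\omega_{j+1}+\eta.$$

Summing over $j$ places both numbers $F_\pm^*(S)-F_\pm^*(-S)$ in one interval of length at most $\tau+2n\eta<\Delta$. By the Lipschitz condition, these numbers equal $S-F_\pm(1)+F_\pm(0)$. They differ by $\Delta$, a contradiction. ∎

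### 5.2 Results and Analysis

**Result 1: Proof of Theorem 4.1(b) (for Q1).** Put $K=64eA$ and $s=c_1\min\{Q/T,1/\Omega\}$, where $c_1$ is a sufficiently small universal constant. Let $X_\pm$ be as in Lemma 5.1. Let $Z\sim g_p$, $Z'\sim g_2$ and $\zeta_3,\dots,\zeta_N\sim f$. All these variables are independent.

*Step 1: two markets.* Define

$$F_\pm(\omega)=\rho\big(\omega X_\pm+(1-\omega)KZ\big).$$

By (3), (9) and Lemma 5.1, Lemma 5.4 applies with $S=p+1+6Kp$ and $\Delta\ge(p-1)/512$. It provides $\kappa\in[-S,S]$ and $\eta\ge cp$.

In market $\pm$, every asset of sector $j$ has loss $m+L_j$, where

$$m=sKZ',\qquad L_1=sX_\pm,\qquad L_2=s(KZ+\kappa),\qquad L_j=\tfrac14+\zeta_j\quad(j\ge3).$$

These variables are drawn afresh in each round. For small $c_1$, the variables $m,L_1,L_2$ lie in $[-\frac18,\frac18]$, since each is at most $Csk$ in absolute value.

Take $\mathbf n_t$ to be a fixed unit vector, and choose $\Theta$ so that $\Theta\mathbf n_t$ lists the means $\mathbb EL_j$. This $\Theta$ is the same for both signs. Conditionally on the drift sequence, we have a common-drift market with residuals $L_j-\mathbb EL_j$.

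In this market the optimal portfolio can be chosen constant, with $z_t^*$ equal to a constant plus $m_t$. Thus $P_T=0$ and $Q_T=\sum_{t\ge2}|m_t-m_{t-1}|$. Since $\mathbb EQ_T\le16KsT\le Q/8$, the event $\mathcal E=\{Q_T\le Q\}$ has probability at least $7/8$.

*Step 2: the observations are nearly identical in law.* One round's observation is equivalent to the vector

$$\big(-(m+L_1),\ L_2-L_1,\dots,L_N-L_1\big)=(-m,L_2,\dots,L_N)-sX_\pm\mathbf 1.$$

Its density is $\mathbb EH(\cdot+sX_\pm\mathbf 1)$, where $H$ is the density of $(-m,L_2,\dots,L_N)$. Expand $H(\cdot+y\mathbf 1)$ in $y$ to order $k-1$. The remainder has $L^1$ norm at most $|y|^k\|\partial^kH\|_1/k!$. The polynomial terms have the same expectation for both signs. The total variation distance between the two one-round laws therefore satisfies

$$\mathrm{TV}\le\frac{(sAk)^k}{k!}\|\partial^kH\|_1\le(eAs)^k\|\partial^kH\|_1.\tag{14}$$

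By Lemmas 5.2 and 5.3 and the Leibniz rule,

$$\|\partial^kH\|_1\le2\pi^2p\Big(\frac8{Ks}+C_1\Omega\Big)^k.$$

If $c_1\le1/(8eAC_1)$, then $\mathrm{TV}\le2\pi^2p\,4^{-k}\le1/(4T)$. The laws of the whole observation sequence are thus within $1/4$ in total variation.

*Step 3: no portfolio is good in both markets.* For $j\ge3$ we always have $L_j\ge\frac18\ge L_2$. Moving weight from sector $j$ to sector 2 therefore never increases CVaR. After this move, a portfolio with weight $\omega$ on sector 1 has CVaR

$$m_t+s\big(F_\pm(\omega)-\kappa\omega+\kappa\big).$$

By the choice of $\kappa$, every portfolio has one-round regret above $s\eta$ for at least one sign.

Let $\mathcal B_t^\pm$ be the event that $\mathbf w_t$ has such regret for the sign $\pm$. These events depend only on $\mathbf w_t$, and one of them always occurs. Step 2 gives $\Pr_+(\mathcal B_t^+)+\Pr_-(\mathcal B_t^-)\ge\frac34$. Intersecting both events with $\mathcal E$ lowers this sum by at most $\frac14$. Hence

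$$\mathbb E_+[R_T1_{\mathcal E}]+\mathbb E_-[R_T1_{\mathcal E}]\ge s\eta T/2.$$

For some sign and some fixed drift sequence in $\mathcal E$, the expected regret is therefore at least $s\eta T/4\ge c\,\ell\min\{Q,T/\Omega\}$. ∎

**Result 2: One sector is not enough (for Q2).** The following makes the example of the introduction precise.

**Proposition 5.5.** *Let $\alpha\le1/2$, $M\ge2$ and $N=1$. Every method has expected regret at least $T/64$ in some common-drift market with $P_T=0$.*

*Proof.* Let $B_t,B_t'$ be independent Bernoulli($\alpha$) variables, and put

$$x_{t,1}=(B_t-\alpha)/8,\qquad x_{t,2}=x_{t,1}+(B_t'-\tfrac34)/8.$$

All other assets copy asset 1, and the news feature is constant. Let $\omega$ be the weight on asset 2.

In market I the drift is zero and $B_t$ belongs to the residual. Since $\rho(B_t+\omega B_t')=1+\alpha\omega$, the one-round regret is $(\frac34-\alpha)(1-\omega)/8\ge(1-\omega)/32$.

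In market II the sequence $m_t=(B_t-\alpha)/8$ is drawn in advance and is the drift. Since $\rho(\omega B_t')=\omega$, the one-round regret is $\omega/32$.

Both markets have $P_T=0$. Averaged over the drift, market II has the same law of observations as market I. The two expected regrets therefore sum to at least $T/32$. ∎

For $M=2$, market II also has two independent sectors, and market I is i.i.d. So any method with sub-linear expected regret in all i.i.d. markets has expected regret at least $T/32-o(T)$ in some two-sector common-drift market. This includes any method that obeys (1) in expectation. No single method can therefore have both that guarantee and the guarantee of Theorem 4.1(a).

**Result 3: Deconvolution with bounded errors (for Q3).** Suppose we observe $X_t+\xi_{t,j}$ for $t\le T$ and $j\le N$. All variables are independent and lie in $[-\frac14,\frac14]$. The $X_t$ have a common unknown law. The errors are centered, with unknown laws that depend only on $j$.

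**Corollary 5.6.** *For $N\ge2$ and $T\ge(2N)^{C_0}$, with $C_0$ a large universal constant, the minimax expected error for the law of $X_t$ in the Wasserstein distance $W_1$ has order $1/\Omega$, with universal constants.*

*Proof.* For the upper bound, run the deconvolution module with $M=N$ and $\hat{\mathbf a}_t=0$, and output $\nu'$ shifted by $\bar y$. Conditionally on the $X_t$, the bounds (11) and (12) hold.

Up to an additive constant, a 1-Lipschitz test function on $[-1,1]$ extends to a 1-Lipschitz function $g$ on $\mathbb R$ with $\|g\|_1\le4$. Convolve $\nu$ and $\nu'$ with the law of $2Z/U$, where $Z$ has density proportional to $G_2$. This moves each law by at most $16/U$ in $W_1$. Parseval's identity bounds the remaining difference of the integrals of $g$ by $2U\delta_*$. Hence

$$W_1(\nu,\nu')\le32/U+2U\delta_*.$$

By (11) and (12), this has expectation at most $C/U$ for large $C_0$. The law $\nu$ shifted by $\bar m$ is the empirical law of $X_1,\dots,X_{T_0}$. Its sampling error and the shift error $|\bar y-\bar m|$ add at most $CT_0^{-1/2}\le C/U$ in expectation.

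For the lower bound, take $\alpha=\frac12$ in Lemma 5.1. Let the signal be $sX_\pm$ with $s=c_1/\Omega$, and let all errors have density $f$. Inequality (14) with $H=f^{\otimes N}$ shows that the two sample laws are within $1/4$ in total variation. Testing against $[x]_+$ shows that the two signal laws are at least $s/512$ apart in $W_1$. For one sign, any estimator thus errs by at least $s/1024$ with probability at least $3/8$. ∎

## 6 Conclusions and Future Work

A market-wide drift leaves the optimal portfolio unchanged, yet it sharply limits how fast that portfolio can be learned. With one sector the minimax regret is linear. With $N\ge2$ known independent sectors, bounded returns, $\alpha\le1/2$ and a sufficiently long polynomial horizon, it has order $T\ln(1/\alpha)/(\sqrt{N\ln T}+\ln N\ln T)$.

Several questions remain open. The exponent $C_0$ in our proof is large, and we have not determined the rate for shorter horizons. We have not shown that the fit in CARD can be computed in polynomial time. We also do not claim that Theorem 4.1(b) is tight for budgets $Q$ much smaller than $T/\Omega$.
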